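\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{delivery}{Delivery Strategy}
\newcommand{\LE}{L_{\mathrm E}}
\newcommand{\LB}{L_{\mathrm B}}
\newcommand{\LL}{L_{\mathrm{LMYA}}}
\newcommand{\E}{\mathbb E}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{Balanced Cascaded Coded Distributed Computing via the Euclidean Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), each of $N$ input files is mapped by $r$ out of $K$ workers, and each of $Q$ output functions is computed by $s$ of them. For $r=s$, Cheng, Wu, Li and Wu derived from a $t$-$(N,M,\lambda)$ design the communication load $(N-1)/(2N)$, which is asymptotically optimal under one-shot linear delivery when $K\gg r$. We first construct, for all $2\le r=s<K$, a scheme over $\mathbb F_2$ with at most $K^2$ files and $K$ functions whose load is at most $\frac12(1-\lfloor K/r\rfloor r^2/K^2)+\frac{2}{r-1}$. The scheme is not one-shot and may need more files than a design. Its load is smaller than that of every $t$-design scheme with the same $K$ and $r$, apart from the case $t=2$, $\lambda=1$ and finitely many pairs $(K,r)$. We then prove a lower bound for all balanced schemes, linear or not, where balanced means that the workers have equal numbers of files and equal numbers of functions. The two results determine the optimal balanced load for $r=s$ up to $O(r^2/K^2+1/r)$; in particular, it is $\frac12-(1+o(1))\frac{r}{2K}$ when $r\ll K\ll r^2$. Furthermore, if $K\to\infty$ and $K/r$ tends to a number $\kappa>1$ with fractional part $\theta$, this optimal load tends to $\frac{\kappa-1}{2\kappa}+\frac{\theta(1-\theta)}{2\kappa^2}$ if and only if $\theta$ is zero or a unit fraction. Finally, for $r\ne s$ and $2\le r<K$, we determine the optimal balanced load within $\frac2{r-1}$ whenever $\min\{r,s\}$ divides $K$, $r$ and $s$.
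\end{abstract}

\section{Introduction}
A MapReduce job \cite{DG} is spread over many workers, which must exchange their intermediate results before the outputs can be formed. This exchange is often the slowest part of the job. Coded distributed computing (CDC), due to Li \emph{et al.} \cite{LMYA}, shortens it by mapping each file several times, so that a single coded signal can serve several workers.

A cascaded $(K,r,s,N,Q)$ system has $K$ workers, $N$ files and $Q$ output functions. Every file is mapped by $r$ workers, and every function is computed by $s$ workers. The case $r=s$ arises when the outputs of one round become the inputs of the next. The cost of the exchange is the communication load, that is, the number of transmitted bits divided by the total size of the intermediate values. Li \emph{et al.} found the least load when the functions are spread evenly over all $s$-subsets of the workers. Other assignments of the functions can do better \cite{WCJ,CWLW,ZWCW}. We ask how small the load can be when the assignment is also free.

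\subsection{Research Motivation}
The scheme of \cite{LMYA} needs $\binom Kr$ files and $\binom Ks$ functions, and most later work aims to reduce these numbers. Jiang and Qu \cite{JQ} used placement delivery arrays, Woolsey \emph{et al.} \cite{WCJ} used hypercubes, and Jiang \emph{et al.} \cite{JWZ} used symmetric designs. Cheng, Wu, Li and Wu \cite[Theorem 1]{CWLW} showed that any $t$-$(N_1,M,\lambda)$ design gives a binary scheme with $r=s$, $r/K=M/N_1$ and $N=Q=N_1$, whose load is
\begin{equation}\label{eq-design}
L_{t\text{-Design}}=\frac12-\frac1{2N_1}=\frac12-\frac1M\cdot\frac r{2K}.
\end{equation}
Their delivery is one-shot, meaning that each signal is decoded on its own. They also proved that every one-shot linear scheme satisfies
\begin{equation}\label{eq-old-bound}
L\ge\frac{s(1-r/K)}{\min\{r+s-1,K-1\}}.
\end{equation}
Further schemes with $r=s$ were obtained from almost difference sets \cite{CLCEL1} and from $1$-designs \cite{CLCEL2}. Table \ref{tab-known} collects these results.

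\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.5}
\caption{Known cascaded CDC schemes with $r=s$, where $\mu=r/K$}\label{tab-known}
\begin{tabular}{|c|c|c|c|c|}
\hline
Scheme & Condition & Files $N$ & Functions $Q$ & Communication load\\ \hline
\cite{LMYA} & none & $\binom Kr$ & $\binom Kr$ & $\LL$ in \eqref{eq-Li}\\ \hline
\cite{JQ} & $r\mid K$ & $(K/r)^{r-1}$ & $K/r$ & $\frac r{r-1}(1-\mu)$\\ \hline
\cite{WCJ} & $r\mid K$ & $(K/r)^r$ & $(K/r)^r$ & $\frac12-\frac{\mu^r}2+\frac{(1-\mu)^r}{4r-2}$\\ \hline
\cite{JWZ} & symmetric design & $K$ & $K$ & $\frac r{r-1}(1-\mu)$\\ \hline
\cite{CWLW} & $t$-$(N_1,M,\lambda)$ design & $N_1$ & $N_1$ & $\frac12-\frac\mu{2M}$\\ \hline
\cite{CLCEL1} & almost difference set & $K$ & $K$ & at least $\frac12-\frac1{2K}$\\ \hline
\cite{CLCEL2} & $3r\ge2K$ & $K$ & $K$ & $1-\mu$\\ \hline
\end{tabular}
\end{table}

When $r=s$ and both $r$ and $K/r$ grow, \eqref{eq-design} and \eqref{eq-old-bound} tend to $1/2$. In general they agree only in this leading term, and for a fixed ratio $K/r$ they differ by a constant. For example, let $K/r=5/2$ and let $K$ grow. A design gives a load of at least $0.4$, the load of \cite{LMYA} tends to $0.375$, and the bound \eqref{eq-old-bound} tends to $0.3$. We will see that the optimal load of balanced schemes tends to $0.32$, so both the schemes and the bound have to be improved.

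The closest construction to ours is that of Zhang \emph{et al.} \cite{ZWCW}. For $s\mid K$ and $r\equiv1\pmod s$, they give each function to one of $K/s$ disjoint groups, store each file at some whole groups and at one further worker, and obtain the load $\frac{s(K-r+1)}{K(r+s-1)}$. Their converse concerns this particular placement and assignment. If different files may be mapped different numbers of times, then mixing their schemes for $r=1$ and $r=s+1$ already gives the load $\frac12(1-s/K)+O(1/s)$ at average computation load $s$. This mixture lies outside the model of \cite{CWLW}, in which every file is mapped exactly $r$ times, and it requires $s\mid K$.

\subsection{Contribution and Organization}
We keep the model of \cite{CWLW}. A scheme is \emph{balanced} if all workers store equally many files and compute equally many functions, as they do in every scheme of Table \ref{tab-known}. Write $K=mr+\rho$ with $0\le\rho<r$. Our schemes are listed in Table \ref{tab-new}, and we prove the following.

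\begin{itemize}
\item For all $2\le r=s<K$, Theorem \ref{th-scheme} gives a balanced binary scheme that follows the Euclidean algorithm on $(K,r)$. Its load is below \eqref{eq-design} for every design with $(t,\lambda)\ne(2,1)$, provided that $r\ge49$ or $K\ge8r$. The price is that decoding combines several signals, and that up to $K^2$ files are used. We do not improve the load of designs with $(t,\lambda)=(2,1)$.

\item Theorem \ref{th-converse} shows that every balanced scheme with $r=s$ has load at least $\frac12(1-\frac rK)+\frac{\rho(r-\rho)}{2K^2}$. Our scheme is within $\frac2{r-1}$ of this value if $\rho=0$ or $\rho\mid r$, and within $\frac{\rho^2}{2K^2}+\frac2{r-1}$ in general. For $r\ll K\ll r^2$, the largest possible saving below $1/2$ is therefore $(1+o(1))\frac r{2K}$. Asymptotically this is $M$ times the saving in \eqref{eq-design}, and at least twice the saving of \cite{LMYA}.

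\item For $r=s\to\infty$, Theorem \ref{th-limit} gives the limit of the optimal balanced load when $K/r$ tends to $m+1/j$, for any positive integers $m$ and $j$. It also shows that these are the only limiting ratios in $(1,\infty)$ at which our lower bound is asymptotically tight.

\item For $r\ne s$ and $2\le r<K$, Theorem \ref{th-unequal} determines the optimal balanced load within $\frac2{r-1}$ when $\min\{r,s\}$ divides $K$, $r$ and $s$.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.7}
\caption{New binary schemes, where $2\le r<K=mr+\rho$ and $g=\gcd(K,r)$. Each load is at most $L_0+\frac2{r-1}$}\label{tab-new}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Scheme & Condition & Files $N$ & Functions $Q$ & $L_0$ & Balanced lower bound\\ \hline
Theorem \ref{th-scheme} & $r=s$ & $K^2/g$ & $K/g$ & $\frac12-\frac{mr^2}{2K^2}$ & $L_0-\frac{\rho^2}{2K^2}$\\ \hline
Theorem \ref{th-scheme} & $r=s$, and $\rho=0$ or $\rho\mid r$ & $K^2/g$ & $K/g$ & $\frac12-\frac{mr^2+\rho^2}{2K^2}$ & $L_0$\\ \hline
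Theorem \ref{th-unequal} & $s\mid r$, $s\mid K$ & $K\binom{K/s}{r/s}$ & $K/s$ & $\frac{s(1-r/K)}{r+s}$ & $L_0$\\ \hline
Theorem \ref{th-unequal} & $r\mid s$, $r\mid K$ & $K^2/r$ & $\binom{K/r}{s/r}$ & $\frac{s-r^2/K}{r+s}$ & $L_0$\\ \hline
\end{tabular}
\end{table}

Section \ref{sec-model} fixes the model, and Section \ref{sec-prelim} defines the objects used in the construction. The results for $r=s$ and the comparisons are stated in Section \ref{sec-main}. Section \ref{sec-scheme} builds the scheme, Section \ref{sec-ext} treats $r\ne s$, and Section \ref{sec-concl} records what remains open. The lower bounds and the other deferred proofs are in the appendices.

\subsection{Notations}
\begin{itemize}
\item We write $[a]=\{1,\dots,a\}$, and $a\mid b$ if $a$ divides $b$. The fractional part of a real number $z$ is $\langle z\rangle$.
\item Given $K$ and $r$, we put $\mu=r/K$, $m=\lfloor K/r\rfloor$ and $\rho=K-mr$.
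\item An \emph{information set} of a linear code of dimension $d$ is a set of $d$ coordinates at which the columns of a generator matrix are independent. Equivalently, the columns of a full-rank parity-check matrix at the other coordinates form a nonsingular matrix.
\end{itemize}

\section{Problem Formulation}\label{sec-model}
For each function $y\in[Q]$ and file $x\in[N]$ there is an intermediate value $v_{y,x}\in\mathbb F_2^T$, and function $y$ is evaluated from $v_{y,1},\dots,v_{y,N}$. A $(K,r,s,N,Q)$ scheme has three phases.
\begin{itemize}
\item {\bf Map phase.} File $x$ is stored by a set $\mc D_x$ of exactly $r$ workers. Each of them computes $v_{y,x}$ for all $y\in[Q]$.
\item {\bf Shuffle phase.} Function $y$ is assigned to a set $\mc A_y$ of exactly $s$ workers. Worker $k$ broadcasts $l_k$ bits that depend only on the values it has computed itself.
\item {\bf Reduce phase.} From the broadcasts and its own values, each worker in $\mc A_y$ recovers $v_{y,1},\dots,v_{y,N}$. This must succeed for every choice of the intermediate values.
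\end{itemize}
The communication load is $L=\sum_kl_k/(NQT)$. In a balanced scheme every worker stores $Nr/K$ files and computes $Qs/K$ functions. The first condition is assumed in \cite{CWLW}. The second holds for the schemes there, and Remark \ref{rem-balance} explains which of our bounds need it.

Let $L^*(K,r,s)$ be the infimum of $L$ over all balanced schemes, with arbitrary $N$, $Q$, $T$ and arbitrary encoders. We write $L^*(K,r)$ when $s=r$. In that case the load of \cite{LMYA} can be written as
\begin{equation}\label{eq-Li}
\LL=\E\left[\frac{r-I}{2r-I-1}\right],
\end{equation}
where $r\ge2$ and $I$ is the size of the intersection of two independent uniform $r$-subsets of $[K]$.

We use one known converse. It extends the argument of \cite{LMYA} to any fixed placement and assignment.

\begin{lemma}[{\cite[Lemma 1]{YLMA}, \cite[Theorem 1]{KNL}}]\label{lem-umbrella}
Every scheme satisfies
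\[
L\ge\frac1{NQ}\sum_{y\in[Q]}\sum_{x\in[N]}\frac{|\mc A_y\setminus\mc D_x|}{|\mc A_y\cup\mc D_x|-1},
\]
where the terms with $\mc A_y\subseteq\mc D_x$ are read as zero.
\end{lemma}

\section{Preliminary: Templates and the Euclidean Algorithm}\label{sec-prelim}
We first solve an easier problem, in which an outside server knows all intermediate values and makes all transmissions. This is an index coding problem \cite{BBJK}.

\begin{definition}[Template]\label{def-template}
An $(n,d,d')$ \emph{template} consists of a set $\mc X$ of file labels, a set $\mc Y$ of function labels, subsets $\mc Z_i\subseteq\mc X$ and $\mc W_i\subseteq\mc Y$ for each node $i\in[n]$, and a list of $c$ linear forms over $\mathbb F_2$ in the variables $v_{y,x}$, $(y,x)\in\mc Y\times\mc X$, such that
\begin{itemize}
\item the sets $\mc Z_i$ have equal size, and each file label lies in exactly $d$ of them;
\item the sets $\mc W_i$ have equal size, and each function label lies in exactly $d'$ of them;
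\item for each $i$, every $v_{y,x}$ with $y\in\mc W_i$ is a linear combination of the $c$ forms and the variables $v_{y',x'}$ with $x'\in\mc Z_i$.
\end{itemize}
Its \emph{load} is $c/(|\mc X||\mc Y|)$.
\end{definition}

\begin{example}\label{ex-template}
Let $\mc X=\mc Y=[5]$, and let the sets $\mc Z_i=\mc W_i$ be $\{1,3\}$, $\{2,3\}$, $\{1,2\}$, $\{4,5\}$, $\{4,5\}$. Take the eight forms
\[
v_{1,2}\oplus v_{2,1}\oplus v_{1,3},\qquad v_{3,1}\oplus v_{3,2}\oplus v_{2,3},\qquad v_{y,x}\oplus v_{x,y}\quad(y\in[3],\ x\in\{4,5\}).
\]
Node $1$ obtains $v_{1,2}$ and $v_{3,2}$ from the first two forms, and $v_{1,4},v_{1,5},v_{3,4},v_{3,5}$ from the others. The remaining nodes decode in the same way. This is a $(5,2,2)$ template of load $8/25$.
\end{example}

The load of our templates is described by the following function.

\begin{definition}\label{def-S}
Let $1\le d\le n$, and let $e=n-\lfloor n/d\rfloor d$. If $e=0$, put $S(n,d)=nd$. If $e>0$, let $f\in[e]$ satisfy $f\equiv d\pmod e$, and put
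\[
S(n,d)=\lfloor n/d\rfloor d^2+S(e,f).
\]
In both cases let $c(n,d)=(n^2-S(n,d))/2$.
\end{definition}

For instance, $S(5,2)=8+S(1,1)=9$ and $c(5,2)=8$. The next lemma is proved in Appendix \ref{app-S}.

\begin{lemma}\label{lem-S}
In the notation of Definition \ref{def-S}, the following statements hold.
\begin{enumerate}
\item $S(gn,gd)=g^2S(n,d)$ for every positive integer $g$.
\item $\lfloor n/d\rfloor d^2\le S(n,d)\le nd$. If $e>0$, then $S(n,d)\ge\lfloor n/d\rfloor d^2+f^2$. If $e=0$ or $e\mid d$, then $S(n,d)=\lfloor n/d\rfloor d^2+e^2$.
\item $c(d,d)=0$, and
\[
c(n,d)=\begin{cases}c(n-d,d)+d(n-d),&n\ge2d,\\ c(d,2d-n)+(n-d)^2,&d<n<2d.\end{cases}
\]
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec-main}
Throughout this section $r=s$. We state the scheme, then the lower bound with its consequences, and then the comparisons. The first theorem is proved in Section \ref{sec-scheme}.

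\begin{theorem}[Euclidean scheme]\label{th-scheme}
Let $2\le r<K$, $g=\gcd(K,r)$ and $h\in[g]$. There is a balanced $(K,r,s=r,N=hK^2/g^2,Q=K/g)$ cascaded CDC scheme, in which every signal is an XOR of whole intermediate values, with load at most $\LE+(1-\LE)\varepsilon_h$, where
\[
\LE=\frac12\left(1-\frac{S(K,r)}{K^2}\right),\qquad
\varepsilon_g=\frac1K\left\lceil\frac K{r-1}\right\rceil,\qquad
\varepsilon_h=\frac g{hK}\left\lceil\frac Kr\right\rceil\quad(h<g).
\]
In particular, the choice $h=g$ uses $K^2/g$ files and gives a load of at most
\begin{equation}\label{eq-simple}
\LE+\frac2{r-1}\le\frac12\left(1-\frac{mr^2}{K^2}\right)+\frac2{r-1}.
\end{equation}
\end{theorem}

No balanced scheme has fewer than $K/g$ functions, because $Qr/K$ must be an integer. The parameter $h$ trades files against load. For a fixed ratio $K/r$, the scheme comes within any given distance of $\LE$ for all large $K$ with $N$ and $Q$ independent of $K$.

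\subsection{The Optimality among Balanced Schemes}
Define
\begin{equation}\label{eq-LB}
\LB=\frac12\left(1-\frac{mr^2+\rho^2}{K^2}\right)=\frac12\left(1-\frac rK\right)+\frac{\rho(r-\rho)}{2K^2}.
\end{equation}

\begin{theorem}[Lower bound]\label{th-converse}
Let $2\le r<K$ and $K_0=\min\{2r,K\}$. Every balanced scheme with $s=r$ has load at least $\frac{K_0}{K_0-1}\LB$.
\end{theorem}

The proof is in Appendix \ref{app-converse}. The bound equals \eqref{eq-old-bound} if $K\le2r$ or $r\mid K$, and it is strictly larger otherwise. It assumes neither linear nor one-shot delivery.

\begin{corollary}\label{cor-opt}
For all $2\le r<K$, the optimal balanced load satisfies
\begin{equation}\label{eq-sandwich}
\LB\le L^*(K,r)\le\LB+\frac{\rho^2}{2K^2}+\frac2{r-1}.
\end{equation}
Moreover,
\begin{itemize}
\item if $\rho=0$ or $\rho\mid r$, then $L^*(K,r)\le\LB+\frac2{r-1}$, and if also $K\ge2r$, then $L^*(K,r)=\LB+\Theta(1/r)$ with absolute constants;
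\item if $K/r\to\infty$ and $K/r^2\to0$, then $L^*(K,r)=\frac12-(1+o(1))\frac r{2K}$.
\end{itemize}
The scheme of Theorem \ref{th-scheme} with $h=g$ satisfies all these upper bounds.
\end{corollary}

\begin{proof}
By Lemma \ref{lem-S}, $\LE-\LB\le\rho^2/(2K^2)$, and $\LE=\LB$ if $\rho=0$ or $\rho\mid r$. Combine this with \eqref{eq-simple} and Theorem \ref{th-converse}. If $K\ge2r$, then $\LB\ge1/4$, so Theorem \ref{th-converse} also gives $L^*(K,r)-\LB\ge1/(8r)$. Finally, \eqref{eq-sandwich} gives $L^*(K,r)=\frac12-\frac\mu2+O(\mu^2+1/r)$, and the error is $o(\mu)$ under the last hypothesis.
\end{proof}

\begin{remark}\label{rem-balance}
If only the storage is balanced, the proof of Theorem \ref{th-converse} still gives $L\ge\frac{K_0}{K_0-1}\cdot\frac{1-\mu}2$. The case $\rho=0$ and the last statement of Corollary \ref{cor-opt} therefore remain true when the workers may compute unequal numbers of functions.
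\end{remark}

The next theorem, proved in Appendix \ref{app-limit}, concerns systems in which $r$ is proportional to $K$.

\begin{theorem}[Limit of the optimal balanced load]\label{th-limit}
Let $K\to\infty$ and $K/r\to\kappa\in(1,\infty)$. Put $\theta=\langle\kappa\rangle$ and
\[
\ell(\kappa)=\frac{\kappa-1}{2\kappa}+\frac{\theta(1-\theta)}{2\kappa^2}.
\]
If $\theta\in\{0,\frac12,\frac13,\frac14,\dots\}$, then $L^*(K,r)\to\ell(\kappa)$. For every other $\theta$, we have $\liminf L^*(K,r)>\ell(\kappa)$.
\end{theorem}

In the first case, Theorem \ref{th-scheme} attains the limit with $O(K)$ files if $K/r$ is exactly $\kappa$. If $K/r$ only tends to $\kappa$, the scheme in our proof may use superpolynomially many files and functions.

\subsection{Comparisons with the State-of-the-Art Works}
A $t$-$(N_1,M,\lambda)$ design, with $2\le t\le M<N_1$, is a collection of $M$-subsets of an $N_1$-set, called blocks, such that each $t$-subset lies in exactly $\lambda$ blocks. In \cite{CWLW}, $K$ is the number of blocks and $r$ is the number of blocks through a point. The two corollaries below are proved in Appendix \ref{app-compare}.

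\begin{corollary}\label{cor-design}
Let $K$ and $r$ come from a $t$-$(N_1,M,\lambda)$ design with $(t,\lambda)\ne(2,1)$, and take $h=g$ in Theorem \ref{th-scheme}.
\begin{itemize}
\item If $r\ge49$ or $K\ge8r$, the scheme has $Q\le N_1$ and load strictly less than $\frac12-\frac1{2N_1}$.
\item If $t\ge3$, $M$ and $\lambda$ are fixed and $N_1\to\infty$, both its load and $L^*(K,r)$ equal $\frac12-\frac M{2N_1}+O(N_1^{-2})$.
\end{itemize}
\end{corollary}

\begin{remark}
In the excluded case $(t,\lambda)=(2,1)$, the load \eqref{eq-design} equals $\frac r{2r-2}(1-\mu)$. By Theorem \ref{th-converse}, it is within the factor $\frac{2r-1}{2r-2}$ of $L^*(K,r)$, so little can be gained there.
\end{remark}

\begin{corollary}\label{cor-Li}
Take $h=g$ in Theorem \ref{th-scheme}, and let $L$ be the resulting load.
\begin{itemize}
\item If $K/r\to\infty$ and $K/r^2\to0$, then $\LL\ge\frac12-(1+o(1))\frac r{4K}$, whereas $L=\frac12-(1+o(1))\frac r{2K}$.
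\item If $K\to\infty$ and $K/r\to\kappa\in(1,\infty)$, then $\LL\to\frac{\kappa-1}{2\kappa-1}$. If moreover $K\ge2r$ throughout, then $\limsup L<\frac{\kappa-1}{2\kappa-1}$.
\end{itemize}
\end{corollary}

We do not claim to beat \cite{LMYA} everywhere. That scheme can have the smaller load when $K>r^2$, or when $K<2r$ and $\rho\nmid r$. Table \ref{tab-limits} compares the loads at several ratios for which the limit of the optimum is now known.

\begin{table}[ht]
\centering
\renewcommand\arraystretch{1.3}
\caption{Loads for $r=s$ and fixed $K/r$ as $K\to\infty$, rounded to three decimals}\label{tab-limits}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$K/r$ & $3/2$ & $2$ & $7/3$ & $5/2$ & $3$ & $4$\\ \hline
Least value of \eqref{eq-design} \cite{CWLW} & 0.333 & 0.375 & 0.429 & 0.400 & 0.417 & 0.438\\ \hline
Scheme of \cite{LMYA} & 0.250 & 0.333 & 0.364 & 0.375 & 0.400 & 0.429\\ \hline
Theorems \ref{th-scheme} and \ref{th-converse} (balanced optimum) & 0.222 & 0.250 & 0.306 & 0.320 & 0.333 & 0.375\\ \hline
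Lower bound \eqref{eq-old-bound} \cite{CWLW} & 0.222 & 0.250 & 0.286 & 0.300 & 0.333 & 0.375\\ \hline
\end{tabular}
\end{table}

\section{New Scheme for Theorem \ref{th-scheme}}\label{sec-scheme}
In the design scheme, every two files share a worker, so that each signal $v_{y,x}\oplus v_{x,y}$ has a sender. We first drop this requirement and build a template. We then let the workers take turns as the server.

\subsection{A Template via the Euclidean Algorithm}
\begin{proposition}\label{pro-euclid}
For all $1\le d\le n$ there is an $(n,d,d)$ template with $\mc X=\mc Y=[n]$, with $\mc W_i=\mc Z_i$ for all $i$, and with $c(n,d)$ forms.
\end{proposition}

\begin{proof}
We use induction on $n$ and prove in addition that some binary linear code of length $n$ and dimension $d$ has every $\mc Z_i$ as an information set. This auxiliary code is extended as in the recursion of Hollmann and Tolhuizen \cite{HT}. If $n=d$, take $\mc Z_i=[n]$, no forms, and the code $\mathbb F_2^n$.

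\emph{Case $n\ge2d$.} Start from the template for $(n-d,d)$, and call its nodes and labels old. Add $d$ new labels and $d$ new nodes. Each new node holds exactly the new labels. Every node now holds $d$ labels, and every label is held by $d$ nodes. If $\mathbf G$ generates the old auxiliary code, then $[\mathbf G\mid\mathbf I_d]$ generates a suitable new one.

Keep the old forms and, as in \cite{CWLW}, add $v_{y,x}\oplus v_{x,y}$ for every old $y$ and new $x$. An old node that holds $y$ knows $v_{x,y}$, so it obtains $v_{y,x}$. Its other demands are met by the old forms. A new node knows $v_{y,x}$ and obtains $v_{x,y}$, and it lacks nothing else. There are $c(n-d,d)+d(n-d)=c(n,d)$ forms.

\emph{Case $d<n<2d$.} Put $e=n-d$ and start from the template for $(d,d-e)$. Add $e$ new labels and give them to all $d$ old nodes. Add $e$ new nodes, each holding exactly the $d$ old labels. Again every node holds $d$ labels, and every label is held by $d$ nodes.

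Let $\mathbf H$ be an $e\times d$ parity-check matrix of the old auxiliary code, and take $[\mathbf H\mid\mathbf I_e]$ as the new parity-check matrix. An old node misses the same $e$ labels as before, and a new node misses the new labels. In both cases the corresponding columns form a nonsingular matrix, as required.

Now form two lists.
\begin{itemize}
\item The first consists of the old forms and, for each new label $y$, the $e$ entries of $\mathbf H\,(v_{y,x})_{x\text{ old}}$. It involves only old file labels.
\item The second consists of the $de$ variables $v_{y,x}$ with $y$ old and $x$ new. It involves only new file labels.
\end{itemize}
In the old template a node recovers $(d-e)e$ variables that it does not know, so $c(d,d-e)\ge(d-e)e$. Hence the first list has length $c(d,d-e)+e^2\ge de$. Pad the second list with zeros to this length, and add the lists entry by entry. This gives $c(d,d-e)+e^2=c(n,d)$ forms.

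A new node knows the first list, so it recovers the second, which is all it lacks. An old node knows the second list, so it recovers the first. The old forms then give the values $v_{y,x}$ it needs with $y$ and $x$ both old. For each new $y$, it knows $(v_{y,x})_{x\text{ old}}$ except at $e$ positions. The columns of $\mathbf H$ at these positions are independent, so it can solve for the missing entries.
\end{proof}

Example \ref{ex-template} is the result of the steps $(1,1)\to(2,1)\to(3,2)\to(5,2)$.

\subsection{From a Template to a CDC Scheme}
We use many copies of the file labels and appoint one worker, the \emph{relay}, to store a whole copy. A sender that stores files from outside its own group also appears in \cite{ZWCW}. Here a file cannot be stored by an extra worker, so the relay must displace another worker, whose missing values then have to be restored.

\begin{proposition}\label{pro-relay}
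Suppose that an $(n,d,d')$ template has load $L_0$. Let $1\le h\le g$ be integers with $gd\ge2$, and put $\beta=\min\{hd,gd-1\}$. Then there is a balanced
\[
(K=gn,\ r=gd,\ s=gd',\ N=hn|\mc X|,\ Q=|\mc Y|)
\]
scheme, whose signals are XORs of whole intermediate values, with load at most $L_0+(1-L_0)\varepsilon$, where $\varepsilon=\lceil hn/\beta\rceil/(hn)$. For $h=g$ we have
\begin{equation}\label{eq-eps}
\varepsilon=\frac1K\left\lceil\frac K{r-1}\right\rceil<\frac{1+\mu}{r-1}\le\frac2{r-1}.
\end{equation}
\end{proposition}

\begin{proof}
Since $\varepsilon\le1$, the claimed load is nondecreasing in $L_0$. We may therefore delete redundant forms and assume that the forms $F_1,\dots,F_c$ are independent. Choose a set $\mc P\subseteq\mc Y\times\mc X$ of $|\mc X||\mc Y|-c$ positions whose variables complete $F_1,\dots,F_c$ to a basis of all linear forms.

The workers are the pairs in $[n]\times[g]$. Worker $(i,l)$ computes the functions in $\mc W_i$. Thus each function has $gd'$ workers, and all workers have equally many functions. Put
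\[
\mc H=[n]\times[h],\qquad\mc R_x=\{(i,l):x\in\mc Z_i\},\qquad z=|\mc Z_i|=|\mc X|d/n.
\]
The members of $\mc H$ are the relays. We have $|\mc R_x|=r$ and $|\mc R_x\cap\mc H|=hd$. Split $\mc H$ into $\lceil hn/\beta\rceil$ \emph{batches} of size at most $\beta$.

\medskip
$\bullet$ {\bf Map phase:} The files are the pairs $(x,a)\in\mc X\times\mc H$. For each file with $a\notin\mc R_x$, we choose a displaced worker $b(x,a)\in\mc R_x\cap\mc H$ so that
\begin{itemize}
\item[(P1)] for fixed $x$, different relays of one batch displace different workers;
\item[(P2)] every relay is displaced from exactly $|\mc X|-z$ files.
\end{itemize}
To see that this is possible, consider the following network. The source has an arc of capacity $1$ to each $(x,a)$ with $a\notin\mc R_x$. If $a$ lies in batch $\mc B$, then $(x,a)$ has an arc of capacity $1$ to a vertex $(x,\mc B,b)$ for each $b\in\mc R_x\cap\mc H$. That vertex has an arc of capacity $1$ to $b$. Each $b\in\mc H$ has an arc of capacity $|\mc X|-z$ to the sink.

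Send one unit to each $(x,a)$ and split it equally among its $hd$ outgoing arcs. The arc from $(x,\mc B,b)$ to $b$ carries at most $\beta/(hd)\le1$, and $b$ receives $z(hn-hd)/(hd)=|\mc X|-z$ units. This flow saturates all arcs at the source and at the sink. The capacities are integers, so some integral flow does the same. It defines a choice of $b(x,a)$ satisfying (P1) and (P2).

Store file $(x,a)$ at
\[
\mc D_{(x,a)}=\begin{cases}\mc R_x,&a\in\mc R_x,\\ (\mc R_x\setminus\{b(x,a)\})\cup\{a\},&a\notin\mc R_x.\end{cases}
\]
Every file has exactly $r$ workers. Compared with storing each $(x,a)$ at $\mc R_x$, a relay gains $|\mc X|-z$ files and, by (P2), loses equally many. The other workers are unaffected. So every worker stores $hnz$ files, and the scheme is balanced.

\medskip
$\bullet$ {\bf Shuffle phase:} For $a\in\mc H$ let $\mathbf V^a=(v_{y,(x,a)})_{y\in\mc Y,x\in\mc X}$, and for a batch $\mc B$ let $\mathbf V^{\mc B}=\bigoplus_{a\in\mc B}\mathbf V^a$.

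\begin{delivery}\label{del-1}
Each relay $a$ sends $F_1(\mathbf V^a),\dots,F_c(\mathbf V^a)$. In addition, for each batch $\mc B$ and each $(y,x)\in\mc P$, a worker that stores all files $(x,a)$ with $a\in\mc B$ sends $\bigoplus_{a\in\mc B}v_{y,(x,a)}$.
\end{delivery}

Relay $a$ stores $(x,a)$ for every $x$, so it can form its signals. A sender of the second kind exists because at most $|\mc B|\le r-1$ of the $r$ workers in $\mc R_x$ are displaced from the files concerned.

\medskip
$\bullet$ {\bf Reduce phase:} By linearity, every worker can compute $F_j(\mathbf V^{\mc B})=\bigoplus_{a\in\mc B}F_j(\mathbf V^a)$ for all $j\in[c]$. It also receives the entries of $\mathbf V^{\mc B}$ at the positions in $\mc P$. By the choice of $\mc P$, it obtains all of $\mathbf V^{\mc B}$.

Consider worker $(i,l)$ and a label $x\in\mc Z_i$. By (P1), the worker lacks at most one of the files $(x,a)$ with $a\in\mc B$. It recovers all intermediate values of that file by removing the known terms from column $x$ of $\mathbf V^{\mc B}$. It now knows, for every relay $a$, all columns of $\mathbf V^a$ indexed by $\mc Z_i$. By Definition \ref{def-template}, the signals of relay $a$ then give it all rows of $\mathbf V^a$ indexed by $\mc W_i$. These are the values it needs.

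There are $hnc+\lceil hn/\beta\rceil(|\mc X||\mc Y|-c)$ signals of $T$ bits. Division by $NQ=hn|\mc X||\mc Y|$ gives the stated load. For $h=g$ we have $\beta=r-1$ and $\lceil K/(r-1)\rceil<(K+r)/(r-1)$, which proves \eqref{eq-eps}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-scheme}]
Take $n=K/g$ and $d=r/g$ in Proposition \ref{pro-euclid}. By Lemma \ref{lem-S}, this template has load $c(n,d)/n^2=\LE$. Apply Proposition \ref{pro-relay}. We have $\beta=hd$ if $h<g$ and $\beta=r-1$ if $h=g$, so $\varepsilon=\varepsilon_h$. The bound \eqref{eq-simple} follows from \eqref{eq-eps} and $S(K,r)\ge mr^2$.
\end{proof}

\begin{example}
Let $K=2r$ and $h<r$. The template has $\mc Z_1=\{1\}$, $\mc Z_2=\{2\}$ and the single form $v_{1,2}\oplus v_{2,1}$. Take the batches $\{1\}\times[h]$ and $\{2\}\times[h]$, and put $b(x,(i,l))=(x,l)$ for $x\ne i$. Each of the $2h$ relays sends $v_{1,(2,a)}\oplus v_{2,(1,a)}$. For each batch, three sums are sent, at the positions $(1,1)$, $(1,2)$ and $(2,2)$. Here $N=4h$ and $Q=2$, so the load is $\frac{2h+6}{8h}=\frac14+\frac3{4h}$.

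The affine hyperplanes of $\mathbb F_2^6$ form a $3$-$(64,32,15)$ design. From it, \cite{CWLW} obtains $K=126$, $r=s=63$, $N=Q=64$ and the load $63/128\approx0.492$. With $h=15$ we obtain $N=60$, $Q=2$ and the load $0.3$ for the same $K$, $r$ and $s$. Theorem \ref{th-converse} gives the lower bound $0.252$.
\end{example}

\section{Extensions: Case $r\ne s$}\label{sec-ext}
Proposition \ref{pro-relay} does not require $d=d'$. Suppose that $g=\min\{r,s\}$ divides $K$, $r$ and $s$, and put $n=K/g$ and $j=\max\{r,s\}/g$.

If $r=js$, we use the coded caching scheme of Maddah-Ali and Niesen \cite{MN} as an $(n,j,1)$ template. The file labels are the $j$-subsets of $[n]$, each held by its members, and node $i$ computes function $i$. Each $(j+1)$-subset $\mc U$ contributes the form $\bigoplus_{i\in\mc U}v_{i,\mc U\setminus\{i\}}$, in which each member of $\mc U$ knows all terms but its own. The load is
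\[
\frac{\binom n{j+1}}{n\binom nj}=\frac{n-j}{n(j+1)}=\frac{s-rs/K}{r+s}.
\]
The scheme of \cite{ZWCW} has this load when each file is mapped $r+1$ times.

If $s=jr$, we use an $(n,1,j)$ template. Node $i$ holds file label $i$, and the function labels are the $j$-subsets of $[n]$, each computed by its members. For a $(j+1)$-subset $\mc U$, list the variables $v_{\mc U\setminus\{i\},i}$ with $i\in\mc U$. For a $j$-subset $\mc U$, list the variables $v_{\mc U,i}$ with $i\in\mc U$. The forms are the sums of two consecutive entries of a list. Every variable lies in exactly one list and is needed only by members of the corresponding $\mc U$. Each member knows one entry of the list and so recovers all of them. The load is
\[
\frac{j\binom n{j+1}+(j-1)\binom nj}{n\binom nj}=\frac{jn-1}{n(j+1)}=\frac{s-r^2/K}{r+s}.
\]

Apply Proposition \ref{pro-relay} with $h=g$ to these templates. Together with the lower bound \eqref{eq-general} of Appendix \ref{app-converse}, this proves the following.

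\begin{theorem}\label{th-unequal}
Let $2\le r<K$ and $1\le s\le K$, and suppose that $g=\min\{r,s\}$ divides $K$, $r$ and $s$. Then the optimal balanced load satisfies
\[
\frac{s-rg/K}{r+s}\le L^*(K,r,s)\le\frac{s-rg/K}{r+s}+\frac2{r-1}.
\]
The upper bound holds for a binary scheme with $N=K\binom{K/g}{r/g}$ files and $Q=\binom{K/g}{s/g}$ functions.
\end{theorem}

\section{Conclusion}\label{sec-concl}
For $2\le r=s<K$, we gave a binary scheme with at most $K^2$ files and a lower bound for all balanced schemes. They differ by at most $\frac{\rho^2}{2K^2}+\frac2{r-1}$, and by at most $\frac2{r-1}$ if $\rho=0$ or $\rho\mid r$. This identifies the second-order term of the optimal balanced load for $r\ll K\ll r^2$, and its limit when $K\to\infty$ and $K/r\to m+1/j$. At the other limiting ratios in $(1,\infty)$ our lower bound is not tight, and we do not know the optimum. We also do not know the coefficient of $1/r$ in the optimal load, or whether the schemes of \cite{CWLW} from $2$-$(N_1,M,1)$ designs are exactly optimal.

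\appendices

\section{Proof of Lemma \ref{lem-S}}\label{app-S}
Multiplying $n$ and $d$ by $g$ multiplies $e$ and $f$ by $g$, so the first statement follows by induction.

The bound $S(n,d)\ge\lfloor n/d\rfloor d^2$ is immediate. Applied to $(e,f)$, it gives $S(e,f)\ge f^2$. By induction $S(e,f)\le ef\le ed$, so $S(n,d)\le nd$. If $e\mid d$, then $f=e$ and $S(e,f)=e^2$. This proves the second statement.

For the third, $S(d,d)=d^2$, and the definition gives
\begin{equation}\label{eq-stepA}
S(n,d)=S(n-d,d)+d^2\qquad(n\ge2d).
\end{equation}
This is the first recursion for $c$. Now let $d<n<2d$, so that $e=n-d$ and $S(n,d)=d^2+S(e,f)$. We claim that $S(d,d-e)=(d-e)^2+S(e,f)$. If $d-e>e$, this is Definition \ref{def-S}. If $d-e\le e$, then $f=d-e$, and the claim is \eqref{eq-stepA} for the pair $(d,f)$. Hence
\[
2c(n,d)-2c(d,d-e)=(d+e)^2-2d^2+(d-e)^2=2e^2,
\]
which is the second recursion.\hfill$\square$

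\section{Proof of Theorem \ref{th-converse}}\label{app-converse}
We allow $r\ne s$ at first and put $K_0=\min\{r+s,K\}$. For a balanced scheme, let
\[
J_{y,x}=\frac{|\mc A_y\cap\mc D_x|}{|\mc A_y\cup\mc D_x|},\qquad J=\frac1{NQ}\sum_{y,x}J_{y,x}.
\]
If $|\mc A_y\cap\mc D_x|=i$, then
\[
\frac{|\mc A_y\setminus\mc D_x|}{|\mc A_y\cup\mc D_x|}=\frac{s-i}{r+s-i}=\frac{s-rJ_{y,x}}{r+s}.
\]
Since $|\mc A_y\cup\mc D_x|\le K_0$, Lemma \ref{lem-umbrella} gives
\begin{equation}\label{eq-J}
L\ge\frac{K_0}{K_0-1}\cdot\frac{s-rJ}{r+s}.
\end{equation}

Order the workers uniformly at random. The sets $\mc A_y$ and $\mc D_x$ have the same first element exactly when the first element of their union lies in their intersection. This has probability $J_{y,x}$, which is Broder's min-hash identity \cite{Broder}. Let $\delta_k$ be the fraction of files $x$ for which $k$ is the first element of $\mc D_x$. Let $\alpha_k$ be the fraction of functions $y$ for which $k$ is the first element of $\mc A_y$. Then
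\begin{equation}\label{eq-minhash}
J=\E\sum_{k}\alpha_k\delta_k.
\end{equation}
For every order, $\sum_k\alpha_k=\sum_k\delta_k=1$. Balanced storage gives $\delta_k\le r/K$, and hence $J\le r/K$. With \eqref{eq-J}, this proves the bound in Remark \ref{rem-balance}. Likewise, the balanced assignment of functions gives $\alpha_k\le s/K$ and $J\le s/K$. Therefore
\begin{equation}\label{eq-general}
L\ge\frac{s-r\min\{r,s\}/K}{r+s}.
\end{equation}

Now let $r=s$. The vectors $(\alpha_k)$ and $(\delta_k)$ lie in the polytope of vectors in $[0,\mu]^K$ with sum $1$. A vertex of this polytope has at most one coordinate strictly between $0$ and $\mu$. It thus has $m$ coordinates equal to $r/K$, one equal to $\rho/K$, and zeros elsewhere. The squared Euclidean norm is convex and so is largest at a vertex. Hence
\begin{equation}\label{eq-norm}
\sum_k\alpha_k^2\le\frac{mr^2+\rho^2}{K^2},\qquad\sum_k\delta_k^2\le\frac{mr^2+\rho^2}{K^2}.
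\end{equation}
By \eqref{eq-minhash} and $2\alpha_k\delta_k\le\alpha_k^2+\delta_k^2$, we get $J\le(mr^2+\rho^2)/K^2$. Substitution in \eqref{eq-J} proves the theorem.\hfill$\square$

\section{Proof of Theorem \ref{th-limit}}\label{app-limit}
The function $\ell$ is continuous and $\LB=\ell(K/r)$. So Theorem \ref{th-converse} gives $\liminf L^*(K,r)\ge\ell(\kappa)$ for every $\kappa$.

\subsection{The Case Where $\theta$ Is Zero or a Unit Fraction}
We need to change the parameters of a template slightly at small cost. The added forms in the next proof are those of \cite{MN}.

\begin{lemma}\label{lem-perturb}
Suppose that an $(n,d,d')$ template has load $L_0$, and let $u,u'\ge0$ be integers. Then there is
\begin{enumerate}
\item an $(n,d,d'-u)$ template of load $L_0$, if $u<d'$;
\item an $(n,d-u,d')$ template of load $L_0+\frac u{d-u+1}$, if $u<d$;
\item an $(n,d+u,d'+u')$ template of load at most $L_0+\frac{u'}{u+1}$, if $d+u\le n$ and $d'+u'\le n$.
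\end{enumerate}
\end{lemma}

\begin{proof}
To lower or raise the number of nodes of the labels, we replace each label by one label for every way of deleting or adding the required number of nodes. All nodes then still have equally many file labels and equally many function labels. The new labels can be grouped into copies of $\mc X$ and copies of $\mc Y$. We use the old forms on every pair consisting of a copy of $\mc Y$ and a copy of $\mc X$, which costs the load $L_0$. This proves the first statement. Below, $\mc R_x$ is the set of nodes that originally hold $x$.

In the second statement, the new file labels are the pairs $(x,\mc T)$, held by a $(d-u)$-subset $\mc T$ of $\mc R_x$. For all $y$, $x$ and $(d-u+1)$-subsets $\mc U$ of $\mc R_x$, add the form $\bigoplus_{i\in\mc U}v_{y,(x,\mc U\setminus\{i\})}$. Each node of $\mc R_x$ then obtains every $v_{y,(x,\mc T)}$ and can use the old forms. The added load is $\binom d{d-u+1}/\binom d{d-u}=\frac u{d-u+1}$.

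In the third statement, $(x,\mc T)$ is held by $\mc R_x\cup\mc T$, where $\mc T$ is a $u$-subset of $[n]\setminus\mc R_x$. Let $Q'$ be the new number of function labels. Node $i$ has been added to exactly $Q'u'/n$ of them, say $y_{i,1},y_{i,2},\dots$, and the old forms meet all its other demands. For all $x$, all $l\in[Q'u'/n]$ and all $(u+1)$-subsets $\mc U$ of $[n]\setminus\mc R_x$, add the form $\bigoplus_{i\in\mc U}v_{y_{i,l},(x,\mc U\setminus\{i\})}$. A node $i$ that does not hold $(x,\mc T)$ obtains $v_{y_{i,l},(x,\mc T)}$ from the form with $\mc U=\mc T\cup\{i\}$. The added load is $\frac{u'}n\cdot\frac{n-d-u}{u+1}\le\frac{u'}{u+1}$.
\end{proof}

Put $r'=\lfloor K/\kappa\rfloor$ and write $K=\kappa r'+\xi$, where $0\le\xi<\kappa$. For large $K$, division of $K$ by $r'$ has quotient $\lfloor\kappa\rfloor$ and remainder $e=\theta r'+\xi$. If $\theta=1/j$, then the integer
\[
f=r'-(j-1)e=\theta r'-(j-1)\xi
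\]
lies in $[e]$ for large $K$ and is congruent to $r'$ modulo $e$. Both in this case and for $\theta=0$, Lemma \ref{lem-S} gives
\[
\frac{S(K,r')}{K^2}\ge\frac{\lfloor\kappa\rfloor+\theta^2}{\kappa^2}-o(1)=1-2\ell(\kappa)-o(1).
\]
By Proposition \ref{pro-euclid}, there is a $(K,r',r')$ template of load at most $\ell(\kappa)+o(1)$.

Let $\Delta=|r-r'|=o(K)$ and $u=\lceil\sqrt{\Delta K}\rceil$, so that $\Delta\le u=o(K)$. Since $\kappa>1$, we have $r'+u\le K$ for large $K$. By Lemma \ref{lem-perturb}, we can pass to a $(K,r'+u,r'+\Delta)$ template, and from there to a $(K,r,r)$ template. The load grows by at most $\frac\Delta{u+1}+\frac{u+\Delta}{r+1}=o(1)$. Proposition \ref{pro-relay} with $g=h=1$ now gives $L^*(K,r)\le\ell(\kappa)+o(1)$.\hfill$\square$

\subsection{The Remaining Case}
Let $0<\theta<1$, with $1/\theta$ not an integer. Suppose, for a contradiction, that along a subsequence there are balanced schemes whose loads $L$ tend to $\ell(\kappa)$.

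Put $\psi(z)=\langle z\rangle(1-\langle z\rangle)$, which is continuous and has period $1$. For $a,b\in(0,1)$, the difference $\psi(a)+\psi(b)-\psi(a+b)$ equals $2ab$ if $a+b\le1$, and $2(1-a)(1-b)$ otherwise. Consequently,
\begin{equation}\label{eq-subadd}
\sum_i\psi(z_i)\ge\psi\Big(\sum_iz_i\Big),
\end{equation}
and the inequality is strict if two of the $z_i$ are not integers.

We use the random order of Appendix \ref{app-converse}. Since $0\le\delta_k\le\mu$, we have $\sum_k\delta_k^2=\mu-\mu^2\sum_k\psi(\delta_k/\mu)$. Also, \eqref{eq-norm} says that $\sum_k\alpha_k^2\le\mu-\mu^2\psi(K/r)$. From \eqref{eq-J}, \eqref{eq-minhash} and $2\alpha_k\delta_k\le\alpha_k^2+\delta_k^2$ we obtain
\[
L\ge\LB+\frac{\mu^2}4\eta,\qquad\text{where }\eta=\E\Big[\sum_k\psi(\delta_k/\mu)\Big]-\psi(K/r)\ge0.
\]
Hence $\eta\to0$.

Give each file the mass $K/(rN)$. The files of any one worker then have mass $1$, and the total mass is $K/r$. Fix an integer $p$, and let $Z_1,\dots,Z_p$ be the file sets of the first $p$ workers in the random order. For a permutation $\tau$ of $[p]$, let $z_1^\tau,\dots,z_p^\tau$ be the masses newly covered when these sets are added in the order $\tau$. Let $z_0^\tau$ be the mass that stays uncovered. Permuting the first $p$ positions by $\tau$ leaves the random order uniform. So, by \eqref{eq-subadd}, each summand of
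\[
\Psi=\sum_\tau\Big(\sum_{i=0}^p\psi(z_i^\tau)-\psi(K/r)\Big)
\]
is nonnegative and has expectation at most $\eta$.

Let $\varphi(x)$ be the fraction of the sets $Z_1,\dots,Z_p$ that contain $x$. The variable $p\varphi(x)$ is hypergeometric, with mean $p\mu$ and variance at most $p\mu$. Integrating with respect to the mass gives $\E\int(\varphi-\mu)^2\le1/p$. By Markov's inequality, some outcome satisfies both $\Psi\le3\,p!\,\eta$ and $\int(\varphi-\mu)^2\le3/p$.

Choose such an outcome for each scheme. Pass to a subsequence along which the masses of the $2^p$ cells of the Venn diagram converge, and discard the cells of limiting mass zero. We obtain sets $Z_1,\dots,Z_p$ of mass $1$ in a finite space of mass $\kappa$, with two properties.
\begin{itemize}
\item[(i)] $\int(\varphi-1/\kappa)^2\le3/p$.
\item[(ii)] For every $\tau$, exactly one of $z_0^\tau,\dots,z_p^\tau$ is not an integer, and its fractional part is $\theta$.
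\end{itemize}
Property (ii) holds because these numbers sum to $\kappa$ and give equality in \eqref{eq-subadd}.

If every two of the sets are equal or disjoint, the uncovered mass is at least $\theta$. Then (i) gives
\begin{equation}\label{eq-contra1}
\theta/\kappa^2\le3/p.
\end{equation}

Otherwise, take two sets that are neither equal nor disjoint, and place them first in $\tau$. By (ii), their union $U$ has mass $1+\theta$, and any set placed third adds mass $0$ or $1$. So every $Z_i$ lies inside $U$ or is disjoint from $U$. Two different sets inside $U$ must intersect, so by (ii) their union is again $U$. Their complements in $U$, each of mass $\theta$, are therefore disjoint. It follows that the intersection $U_0$ of all sets inside $U$ has mass $1+\theta-i\theta$ for some integer $i$. This mass is nonnegative, so it is at least $\omega=\theta\langle1/\theta\rangle>0$.

Let $\nu$ be the fraction of the $p$ sets that lie inside $U$. Then $\varphi=\nu$ on $U_0$, while the mean of $\varphi$ on $U$ is $\nu/(1+\theta)$. By (i) and the Cauchy--Schwarz inequality, both numbers are within $\sqrt{3/(p\omega)}$ of $1/\kappa$. Since $1+\theta<2$, this forces
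\begin{equation}\label{eq-contra2}
\theta/\kappa\le3\sqrt{3/(p\omega)}.
\end{equation}
If $p$ is large enough in terms of $\kappa$, both \eqref{eq-contra1} and \eqref{eq-contra2} are false. This is the required contradiction.\hfill$\square$

\section{Proof of Corollary \ref{cor-design} and Corollary \ref{cor-Li}}\label{app-compare}
\subsection{Proof of Corollary \ref{cor-design}}
In a $t$-design, every two points lie in $\lambda_2=\lambda\binom{N_1-2}{t-2}/\binom{M-2}{t-2}$ blocks. Moreover, $r=\lambda_2(N_1-1)/(M-1)$ and $\mu=M/N_1$. As $(t,\lambda)\ne(2,1)$, the integer $\lambda_2$ is at least $2$. The number $Q=K/g$ is the numerator of $N_1/M$ in lowest terms, so $Q\le N_1$.

Lemma \ref{lem-S} gives $m\mu^2\le1-2\LE\le\mu$. By \eqref{eq-eps}, our load $L$ satisfies $2L<1-m\mu^2+(1+\mu)^2/(r-1)$. It therefore suffices to show that
\begin{equation}\label{eq-suffices}
m\mu^2-\frac\mu M\ge\frac{(1+\mu)^2}{r-1}.
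\end{equation}
\begin{itemize}
\item Let $\mu\le1/8$, and put $\zeta=\mu(1-1/M)\ge\mu/2$. Since $m\mu>1-\mu$, the left side of \eqref{eq-suffices} is at least $\zeta-\mu^2\ge\frac34\zeta$. Also $r-1\ge r-\lambda_2=\lambda_2(1-\mu)/\zeta\ge7/(4\zeta)$. So the right side is at most $\frac{81}{112}\zeta<\frac34\zeta$.
\item Let $1/8<\mu\le1/2$ and $r\ge49$. Then $2\le m\le7$ and $\mu>1/(m+1)$. The left side is at least $\mu(m\mu-\frac12)\ge\frac{m-1}{2(m+1)^2}\ge\frac3{64}$. The right side is at most $\frac{9/4}{48}=\frac3{64}$.
\item Let $\mu>1/2$ and $r\ge49$. The right side is at most $1/12$, and the left side is $\mu(\mu-1/M)$. This exceeds $1/12$ if $M\ge3$. If $M=2$, then $N_1=3$ and it equals $1/9$.
\end{itemize}
This proves the first statement. In the second, $r=\Theta(N_1^{t-1})$, so $\mu^2+1/r=O(N_1^{-2})$, and Corollary \ref{cor-opt} applies.\hfill$\square$

\subsection{Proof of Corollary \ref{cor-Li}}
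In \eqref{eq-Li}, the variable $W=I/r$ has mean $\mu$ and variance at most $1/K$. Since $w/(2-w)\le(w+w^2)/2$ on $[0,1]$,
\[
\LL\ge\E\left[\frac{1-W}{2-W}\right]=\frac12-\frac12\E\left[\frac W{2-W}\right]\ge\frac12-\frac14\left(\mu+\mu^2+\frac1K\right).
\]
With Corollary \ref{cor-opt}, this proves the first statement.

If $K\to\infty$ and $K/r\to\kappa$, then $W\to1/\kappa$ in probability, so $\LL\to\frac{\kappa-1}{2\kappa-1}$ by bounded convergence. Put $\kappa'=K/r$. For $m\ge2$,
\[
\frac{\kappa'-1}{2\kappa'-1}-\frac12\left(1-\frac m{\kappa'^2}\right)=\frac{m^2-m-(\kappa'-m)^2}{2\kappa'^2(2\kappa'-1)}\ge\frac1{2\kappa'^2(2\kappa'-1)}.
\]
The right side has a positive limit, so \eqref{eq-simple} gives the second statement.\hfill$\square$

\end{document}
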